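\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\mc}{\mathcal}
\newcommand{\kb}[2]{|#1\rangle\!\langle #2|}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Are warm bosonic Gaussian states classical for every task?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Mele, Mele and Preskill showed that entangled measurements lose their advantage in full tomography of a bosonic Gaussian state once the state is warm. They asked what happens for structured families and for other tasks. We prove two theorems that do not depend on the task. Both concern $n$-mode Gaussian states with covariance $\Sigma\succeq(\frac12+\nu)I$, with no bound on energy or displacement.
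\begin{enumerate}
\item \emph{The crossover is universal.} Any measurement on $N$ copies is matched in mean squared error by heterodyne detection on $O((1+\nu^{-1})(N+n))$ copies, at every state simultaneously. This covers all composite hypothesis tests, and estimation of any property in Euclidean, $\ell_1$ or purified distance, under any structural promise. The factor $1+\nu^{-1}$ is optimal up to a constant.
\item \emph{Warm states can be rebuilt from classical data.} Heterodyne outcomes from $(1+\nu^{-1})^2\bigl((1+\eta)N+O_\eta(n)\bigr)$ copies suffice to prepare $N$ copies of the state, with total error exponentially small in $n$. Every quantum protocol can then be run on these copies. The constant $(1+\nu^{-1})^2$ is exactly optimal among all measure-and-prepare schemes, and heterodyne schemes cannot avoid an additive term of order $n$.
\end{enumerate}
Thus, for $\nu=\Omega(1)$, copies of a Gaussian state and samples from its Wigner function have the same power for every task, up to a constant factor and $O(n)$ extra samples.
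\end{abstract}

\tableofcontents

\section{Introduction}

An experimenter who receives light from an unknown source can measure each pulse at once and keep a classical record. She can also store the pulses in a quantum memory and measure them jointly, in a way designed for the question at hand. For light close to the vacuum, the second option can save a large factor in the number of pulses. Physical intuition says that thermal noise should remove the saving, since a noisy field looks classical.

Chen, Mele, Mele and Preskill~\cite{CMMP} confirmed this intuition for one task. Suppose that an $n$-mode Gaussian state has covariance $\Sigma\succeq(\frac12+\nu)I$. They proved that single-copy tomography to trace distance $\varepsilon$ takes $\Theta(n^2\varepsilon^{-2}\min\{n,1+\nu^{-1}\})$ copies, and that heterodyne detection attains this number. Entangled measurements need $\Theta(n^2\varepsilon^{-2})$ copies~\cite{CFG}, so their advantage is gone when $\nu=\Omega(1)$.

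Sensing experiments seldom perform full tomography. They decide whether a signal is present, or estimate a few properties of a structured source. Optimality for tomography does not imply optimality for these tasks, and the extension to them is posed as an open direction in~\cite{CMMP}. Treating tasks one by one cannot settle the matter, because a quantum advantage could always lie in the next one. We therefore study the following question.
\begin{center}\em
How many copies can the best quantum measurement save over heterodyne detection,\\ on any task at all, at a given temperature?
\end{center}

\subsection{Background}

We follow the conventions of~\cite{CMMP}. The quadratures $\hat{\boldsymbol r}=(\hat q_1,\dots,\hat q_n,\hat p_1,\dots,\hat p_n)$ satisfy $[\hat r_j,\hat r_k]=i\Omega_{jk}$. The Gaussian state with mean $\mu$ and covariance $\Sigma$ is $\rho(\mu,\Sigma)$, and the vacuum has $\Sigma=I/2$. For $\nu>0$ put
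\[
\mc G_\nu:=\bigl\{\rho(\mu,\Sigma):\ \mu\in\R^{2n},\ \Sigma\succeq(\tfrac12+\nu)I\bigr\},
\qquad r:=\frac{\nu}{1+\nu}.
\]
The number $r$ is the Boltzmann factor of a thermal mode with $\nu$ photons on average.

Write $|x\rangle$ for the coherent state with mean $x\in\R^{2n}$. Heterodyne detection returns a sample from the Husimi density $Q_\rho(x)=(2\pi)^{-n}\langle x|\rho|x\rangle$, which determines $\rho$. For a Gaussian state this law is $\mc N(\mu,C)$, where
\[
C:=\Sigma+I/2 .
\]
The promise defining $\mc G_\nu$ reads $C\succeq(1+\nu)I$, or equivalently $C-I\succeq rC$. Each such state is a mixture of coherent states,
\begin{equation}\label{eq:P}
\rho(\mu,\Sigma)=\E\,\kb xx,\qquad x\sim\mc N(\mu,C-I).
\end{equation}
The law in \eqref{eq:P} is the $P$ function, and $\mc N(\mu,\Sigma)$ is the Wigner function. Throughout, $K$ denotes a sufficiently large universal constant, whose value may change between occurrences.

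\subsection{Results}

The first theorem compares heterodyne detection with an arbitrary measurement. That measurement may be non-Gaussian and entangled across all copies.

\begin{theorem}[Universal crossover]\label{th:risk}
Let $\nu>0$ and $\delta\in(0,\frac12)$. Take any POVM on $N$ copies of an $n$-mode system whose outcome $f$ lies in the unit ball of a separable real Hilbert space. If
\[
M\ \ge\ K\,(1+\nu^{-1})\bigl(N+n+\log(1/\delta)\bigr),
\]
then there is a randomized function $g$ of $M$ heterodyne outcomes such that
\[
\E_\rho\|g-\psi\|^2\ \le\ \E_\rho\|f-\psi\|^2+\delta
\]
for every $\rho\in\mc G_\nu$ and every $\psi$ in the unit ball.
\end{theorem}

The function $g$ depends on neither $\rho$ nor $\psi$. We may therefore restrict to any subfamily and let $\psi$ be any property of the state. Recall that a metric has \emph{negative type} if $e^{-\dist/s}$ is a positive definite kernel for every $s>0$. Hilbert and $\ell_1$ metrics are examples~\cite{Sch}.

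\begin{corollary}[All tests and all properties]\label{cor:tasks}
Let $\mc F\subseteq\mc G_\nu$ be any family and let $\psi$ be any function on $\mc F$.
\begin{enumerate}
\item[(a)] Suppose that $\psi$ takes countably many values, and that some measurement on $N$ copies finds $\psi(\rho)$ with error probability at most $p$. Then $O((1+\nu^{-1})(N+n+\log(1/\delta)))$ heterodyne outcomes suffice for error probability $4p+\delta$.
\item[(b)] Suppose that $\psi$ takes values in a separable metric space of negative type, and that some measurement on $N$ copies estimates $\psi(\rho)$ within $\varepsilon$ with probability at least $2/3$. Then $O((1+\nu^{-1})(N+n))$ heterodyne outcomes suffice to estimate it within $O(\varepsilon)$ with probability at least $2/3$.
\end{enumerate}
\end{corollary}

Other losses, search and sampling problems, and tasks with quantum output lie outside Corollary~\ref{cor:tasks}. The second theorem covers all of them, since it recovers the quantum copies themselves.

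\begin{theorem}[Rebuilding the state from heterodyne data]\label{th:rebuild}
Let $\nu>0$, $\eta\in(0,1)$ and $\delta\in(0,\frac12)$. If
\[
M\ \ge\ (1+\nu^{-1})^2\Bigl((1+\eta)N+K\eta^{-7}\bigl(n+\log(1/\delta)\bigr)\Bigr),
\]
then there is a randomized map from $M$ heterodyne outcomes to $N$ points $x_1,\dots,x_N$ whose joint law is within total variation distance $\delta$ of $\mc N(\mu,C-I)^{\otimes N}$, for every $\rho=\rho(\mu,\Sigma)\in\mc G_\nu$. In particular,
\[
\tfrac12\bigl\|\,\E\,\kb{x_1}{x_1}\otimes\cdots\otimes\kb{x_N}{x_N}-\rho^{\otimes N}\bigr\|_1\le\delta .
\]
\end{theorem}

A \emph{measure-and-prepare} channel applies an arbitrary joint POVM to its input, and then prepares an arbitrary state that depends on the outcome. No such channel has a better rate than Theorem~\ref{th:rebuild}.

\begin{theorem}[Matching lower bounds]\label{th:lower}
Fix $\nu>0$.
\begin{enumerate}
\item[(a)] For every $N\ge K(1+\nu^{-1})$ there are two states in $\mc G_\nu$ that $N$ copies distinguish with error $0.01$, while heterodyne detection needs $\Omega((1+\nu^{-1})N)$ copies for error $1/3$.
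\item[(b)] Fix $n\ge1$. Suppose that measure-and-prepare channels take $\rho^{\otimes M_N}$ to within trace distance $o(1)$ of $\rho^{\otimes N}$ as $N\to\infty$, uniformly on $\mc G_\nu$. Then $\liminf M_N/N\ge(1+\nu^{-1})^2$.
\item[(c)] There are $\gamma_\nu>0$ and a task on $\mc G_\nu$ with classical output such that, as $n\to\infty$, one copy solves it with probability $1-o(1)$, while any function of $\gamma_\nu n$ heterodyne outcomes has worst-case success probability $o(1)$.
\end{enumerate}
\end{theorem}

\subsection{Discussion}

A sample from the $P$ function can be turned into a copy of the state or into a Wigner sample. Either of these can be turned into a heterodyne outcome. Theorem~\ref{th:rebuild} closes the cycle. For $\nu=\Omega(1)$, all four resources are therefore equivalent up to a constant factor and $O(n)$ extra samples. Any task that needs $\Omega(n)$ copies is thus classical to learn in the sense of~\cite{CMMP}, whether or not its sample complexity is known.

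The threshold $n$ lies far below the cost $n^2$ of tomography. From $O(n)$ heterodyne outcomes one can prepare $n$ almost perfect copies of a warm state, although the outcomes are too few to learn it.

Theorems~\ref{th:rebuild} and~\ref{th:lower}(b) also give an exact constant. Unknown Gaussian states with temperature floor $T$ at frequency $\omega$ can be sent through a classical channel at the optimal rate
\[
r^2=e^{-2\hbar\omega/k_BT}
\]
output copies per input copy. The square comes from photon pairs. The collective amplitude $\sum_j\hat a_j^2$, summed over copies, carries the squeezing parameter and behaves like an oscillator with Boltzmann factor $r^2$.

Testing and estimation cost only one power of $r$. Purified distance is within a factor $\sqrt2$ of the Hilbert metric $\|\sqrt\rho-\sqrt\sigma\|_2$, so Corollary~\ref{cor:tasks}(b) applies to tomography of any subfamily in that distance. Applied to the entangled protocol of~\cite{CFG}, it returns the heterodyne bound $O((1+\nu^{-1})n^2/\varepsilon^2)$ of~\cite{CMMP}. Their lower bound then shows that, for $\nu\ge1/n$, no adaptive single-copy measurement could improve the factor in Theorem~\ref{th:risk}.

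\subsection{Related works}

\paragraph{Gaussian state learning.}
Besides~\cite{CMMP,CFG}, the sharpest temperature-dependent results are due to Rubin~\cite{Rub}, who determined the rates for blocks of $k$ copies and for many occupation profiles. These results concern tomography. Grzywa, Dolata and Bartkiewicz~\cite{GDB} compare the Fisher information of Gaussian measurements with the quantum Fisher information in each Hermite order around a fixed Gaussian state. The symmetric-power expansion behind our Lemma~\ref{le:contract} is known; see their paper and its references. Their comparison uses equally many copies on both sides and a known reference state. Ours uses extra copies to obtain one estimator for the whole family.

\paragraph{Comparison of quantum experiments.}
Nussbaum and Szko{\l}a~\cite{NS} proved that a stationary gauge-invariant Gaussian model is asymptotically equivalent to a classical one. There the normal modes are asymptotically known, whereas here they are arbitrary. Local asymptotic normality~\cite{KG} and quantum Fisher matrices have been used to find conversion rates between mixed states of fixed finite dimension~\cite{BGA,KM,YT}. Our proof of Theorem~\ref{th:lower}(b) is related to the right logarithmic derivative bounds of that literature. Our upper bounds work with $O(n)$ samples for $\Theta(n^2)$ parameters, which is outside the range of local asymptotics.

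\paragraph{Reductions between classical models.}
Sample amplification~\cite{AGSV} showed that one can produce samples from a distribution that one cannot learn. Lou, Bresler and Pananjady~\cite{LBP} build reductions from a scalar Gaussian observation by inverting its noise with a signed kernel. Lemma~\ref{le:tosamples} starts from the same idea in a matrix setting. Wishart and Gaussian matrices are close in total variation only for $M\gg n^3$~\cite{BDER}, and Bresler and Harbuzova~\cite{BH} give reductions between spiked versions below that scale. We also borrow the use of reverse heat flow from random matrix theory~\cite{EPRSY}, and a gradient martingale familiar from the Polchinski equation~\cite{BBD}.

\subsection{Outlook}

\paragraph{Fewer copies than modes.}
Theorem~\ref{th:lower}(c) uses a search problem. We do not know whether tests need an additive term as large as $n$. We also do not determine the best dependence of the additive terms on $\nu$ and $\eta$.

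\paragraph{Running time.}
Our theorems concern the number of copies. We make no claim that the classical processing is efficient.

\section{Technical Summary}

\subsection{Averaging an unbiased estimator over rotations of the copies}

Arrange $M$ heterodyne outcomes as the columns of a matrix $Y$. If $U$ is an $M\times N$ isometry that preserves the mean, then $YU$ is distributed as $N$ outcomes. After a photon-number cutoff, every $N$-copy observable has a nearly unbiased estimator based on $YU$. Its variance is typically enormous. We average it over a random $U$.

The second moment of the average involves two independent isometries, through the singular values $v_j$ of $U^TU'$. These are typically $O(\sqrt{N/M})$. If all of them are below $\sqrt r$, the classical second moment is at most the quantum one. This is the source of the condition $M\gtrsim N/r$. Each larger singular value costs a factor $e^{O(N+n)}$ and occurs with probability $e^{-\Omega(rM)}$. To charge these costs one at a time, we need a cutoff that bounds the photon number in every rotated copy. Restricting the first row of the Young diagram in the decomposition of Fock space achieves this.

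\subsection{Running the heat equation backwards}

For Theorem~\ref{th:rebuild} we must turn samples of $\mc N(0,C)$ into samples of $\mc N(0,C-I)$. After whitening by a rough estimate of $C$, it suffices to turn $\mc N(0,I+H)$ into $\mc N(0,I+\Lambda H)$, with $\Lambda\approx1/r$ and $H$ small in operator norm. This would be easy if we observed $H$ plus a Gaussian matrix, since we could multiply by $\Lambda$ at a cost of $\Lambda^2$ in precision. We therefore convert between samples and such observations, with almost no loss.

Both conversions invert a Gaussian convolution in $\Theta(n^2)$ dimensions, and the difficulty is to show that the result is positive. Backward heat flow in the real directions is forward heat flow in the imaginary directions. A maximum principle for the logarithmic gradient shows that zeros of the solution move at bounded speed in operator norm. They do not reach the region that contains the data.

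\section{Additional notations and preliminaries}

Put $m:=2n$ and $d:=n+\log(1/\delta)$. For matrices, $\|\cdot\|$ is the operator norm. It suffices to prove Theorems~\ref{th:risk} and~\ref{th:rebuild} for small $\delta$ and with error $O(\delta)$.

\paragraph{Gaussian concentration.}
For $k\ge l$, the singular values of a $k\times l$ standard Gaussian matrix lie within $\sqrt l+s$ of $\sqrt k$, except with probability $2e^{-s^2/2}$~\cite{Ver}. Hence, for $0<\zeta\le\frac12$, the empirical moments $\tilde\mu,\tilde C$ of $Kd/\zeta^2$ samples from $\mc N(\mu,C)$ satisfy
\begin{equation}\label{eq:pilot}
(1-\zeta)\tilde C\preceq C\preceq(1+\zeta)\tilde C,\qquad |C^{-1/2}(\tilde\mu-\mu)|\le\zeta,
\end{equation}
except with probability $\delta$. We call $(\tilde\mu,\tilde C)$ a \emph{pilot estimate}.

Let $\mathrm{Sym}_m$ be the real symmetric $m\times m$ matrices with the Frobenius inner product. Gradients and Laplacians in a matrix variable refer to this inner product. Standard Brownian motion $B_t$ in $\mathrm{Sym}_m$ satisfies $\E\|B_1\|\le K\sqrt d$. By Gaussian concentration and L\'evy's maximal inequality, $\sup_{t\le1}\|B_t\|\le K\sqrt d$ except with probability $\delta$.

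\paragraph{A criterion for total variation.}
Let $\mathsf P$ be a probability law and $\mc S$ an event. It is immediate that
\begin{equation}\label{eq:tv}
\Pr(X\in\cdot\,,\ \mc S)\le(1+\delta')\,\mathsf P
\quad\Longrightarrow\quad
\mathrm{TV}(\mathrm{Law}(X),\mathsf P)\le\Pr(\mc S^c)+\delta' .
\end{equation}

\paragraph{Rotations of the copies.}
We label coherent states of $N$ copies by matrices $X\in\R^{m\times N}$. For $R\in\mathrm O(N)$, let $\Gamma(R)$ be the passive unitary with $\Gamma(R)|X\rangle=|XR\rangle$. It takes $\rho(\mu,\Sigma)^{\otimes N}$ to $\bigotimes_j\rho((R^T\mathbf 1)_j\,\mu,\Sigma)$, where $\mathbf 1$ is the all-ones vector.

\section{Upper bound for all testing and estimation tasks}

In this section we prove Theorem~\ref{th:risk} and Corollary~\ref{cor:tasks}. We may assume $\nu\le1$, since $\mc G_\nu\subseteq\mc G_1$ for larger $\nu$.

\subsection{Reduction to bounded energy}

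Let $\mc B_\nu\subset\mc G_\nu$ consist of the states with $C\preceq32I$ and $|\mu|\le1$.

\begin{lemma}\label{le:energy}
Suppose that \eqref{eq:pilot} holds for $\rho\in\mc G_\nu$ with $\zeta=\sqrt\nu/16$. There are a channel $\Phi$ and a randomized classical map, both depending only on the pilot estimate, with the following property. For some $2n$-mode state $\rho'\in\mc B_{\nu/2}$, we have $\Phi(\rho')=\rho$, and the classical map turns a heterodyne outcome of $\rho$ into one of $\rho'$.
\end{lemma}

\begin{proof}
Let $D:=\max\{I,\tilde C/16\}$, defined by functional calculus. We claim that
\begin{equation}\label{eq:D}
(1+\nu/2)D\preceq C\preceq32D .
\end{equation}
The upper bound follows from $C\preceq2\tilde C$. For the lower bound, write a vector as $x+y$, with $x$ in the spectral subspace where $\tilde C\le16$ and $y$ orthogonal to it. Then $x^TCx\ge(1+\nu)|x|^2$ and $y^TCy\ge8y^TDy$. Since $x^T\tilde Cy=0$,
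\[
2|x^TCy|\le2\zeta\sqrt{x^T\tilde Cx\;y^T\tilde Cy}\le2\sqrt\nu\,|x|\sqrt{y^TDy}\le\tfrac\nu2|x|^2+2y^TDy .
\]
These three bounds give \eqref{eq:D}.

Put $T:=(D-I)^{1/2}$, $F:=[\,I\ \ T\,]$ and $W:=F^TD^{-1/2}$. As $FF^T=D$, the $2m\times m$ matrix $W$ is an isometry. Send a heterodyne outcome $y$ to
\[
y':=WD^{-1/2}(y-\tilde\mu)+z,\qquad z\sim\mc N\bigl(0,2(I-WW^T)\bigr).
\]
By \eqref{eq:D}, the covariance of $y'$ lies between $(1+\nu/2)I$ and $32I$, and its mean has norm at most $\sqrt{32}\,\zeta\le1$. So $y'$ has the heterodyne law of a state $\rho'\in\mc B_{\nu/2}$.

Let $\Phi$ heterodyne the last $n$ modes, with outcome $y_2'$, and displace the first $n$ modes by $Ty_2'+\tilde\mu$. The heterodyne law of $\Phi(\rho')$ is the law of $Fy'+\tilde\mu=y$. Hence $\Phi(\rho')=\rho$.
\end{proof}

\subsection{A rotation-invariant photon cutoff}

\begin{lemma}\label{le:cutoff}
There are an integer $L=O(N+d)$ and a finite-rank projector $\Pi$ on $N$ copies with the following properties. It commutes with every $\Gamma(R)$, its range has at most $L$ photons in each copy, and $\Tr(\Pi\rho^{\otimes N})\ge1-\delta^2$ for all $\rho\in\mc B_\nu$.
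\end{lemma}

\begin{proof}
The Fock space of $N$ copies decomposes into Weyl modules as $\bigoplus_\lambda S_\lambda(\mathbb C^n)\otimes S_\lambda(\mathbb C^N)$~\cite{FH}. Let $\Pi$ project onto the summands with $\lambda_1\le L$. The photon numbers of the copies are the weights of $S_\lambda(\mathbb C^N)$, whose entries are at most $\lambda_1$. This gives the first two properties.

Consider a coherent state $|X\rangle$ with amplitude matrix $\alpha=[\,I\ \ iI\,]X/\sqrt2\in\mathbb C^{n\times N}$. Let $s_1,\dots,s_n\le\|X\|^2$ be the eigenvalues of $\alpha\alpha^\dagger$. The total photon number $k$ is Poisson with mean $\sum_is_i$, and the $k$-photon component is proportional to $\alpha^{\otimes k}$. Given $k$, the label $\lambda$ is therefore the outcome of weak Schur sampling on $k$ copies of $\alpha\alpha^\dagger/\sum_is_i$. By the RSK correspondence (see~\cite{OW}), $\lambda_1$ is distributed as the length of the longest weakly increasing subsequence of $k$ independent letters with probabilities proportional to $s_i$. The expected number of such subsequences of length $L$ bounds the tail:
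\[
\Pr(\lambda_1\ge L)\le\frac1{L!}\sum_{i_1\le\dots\le i_L}s_{i_1}\cdots s_{i_L}\le2^{n+L}\Bigl(\frac{e\|X\|^2}{L}\Bigr)^L .
\]
By \eqref{eq:P}, $\rho^{\otimes N}$ is a mixture of coherent states in which $\|X\|^2\le K(N+d)$ except with probability $\delta^2/2$. Taking $L=\lceil8eK(N+d)\rceil$ makes the last display at most $2^{-L}\le\delta^2/2$.
\end{proof}

\subsection{Two bounds for correlated samples}

Call an operator $A$ on $k$ modes \emph{finite} if it has finitely many nonzero entries in the Fock basis. Its Weyl expansion has the form
\[
A=\int p_A(\xi)\,e^{-|\xi|^2/4}\,e^{i\xi\cdot\hat{\boldsymbol r}}\,d\xi
\]
with a polynomial $p_A$. For a Schwartz function $Q$ on $\R^{2k}$ define
\begin{equation}\label{eq:pair}
\langle A,Q\rangle:=\int p_A(\xi)\Bigl(\int e^{i\xi\cdot x}Q(x)\,dx\Bigr)d\xi .
\end{equation}
This pairing is multiplicative under tensor products and covariant under passive unitaries. On Husimi functions it gives $\langle A,Q_\rho\rangle=\Tr(A\rho)$. We will apply it to Gaussian densities that need not be Husimi functions of states.

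Since $p_A$ is a polynomial, $\langle A,Q\rangle$ is a finite combination of derivatives of $Q$ at the origin. With $\alpha=(q+ip)/\sqrt2$ and Fock states $a,b$,
\begin{equation}\label{eq:jet}
\bigl\langle\kb ba,Q\bigr\rangle=\frac{(2\pi)^k}{\sqrt{a!\,b!}}\;\partial_{\bar\alpha}^a\partial_\alpha^b\bigl(e^{|\alpha|^2}Q\bigr)(0).
\end{equation}
Indeed, the two sides agree on Husimi functions of finite operators, and these realize every Taylor polynomial at the origin.

Fix $\rho(\mu,\Sigma)\in\mc G_\nu$ and a smoothing parameter $\epsilon>0$, and put $\Sigma_\epsilon:=\Sigma+\epsilon I$. For vectors $\mu_j,\mu_j'$ and numbers $v_j\in[0,1)$ let
\begin{equation}\label{eq:Qj}
Q_j:=\mc N\left(\begin{pmatrix}\mu_j\\ \mu_j'\end{pmatrix},\begin{pmatrix}C+\epsilon I&v_jC\\ v_jC&C+\epsilon I\end{pmatrix}\right).
\end{equation}
For a state $\sigma$ put $\|A\|_\sigma^2:=\Tr(\sigma^{1/2}A^\dagger\sigma^{1/2}A)$. The inequality of arithmetic and geometric means, in the eigenbasis of $\sigma$, gives
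\begin{equation}\label{eq:amgm}
\|A\|_\sigma^2\le\tfrac12\Tr\sigma(A^\dagger A+AA^\dagger).
\end{equation}

\begin{lemma}[Weak correlations]\label{le:contract}
Let $j$ range over a finite set, with $v_j\le\sqrt r$ for every $j$. Put $\sigma=\bigotimes_j\rho(\mu_j,\Sigma_\epsilon)$ and $\sigma'=\bigotimes_j\rho(\mu_j',\Sigma_\epsilon)$. Let $A$ and $A'$ be finite operators on the first and second members of the pairs, respectively. Then
\[
\Bigl|\Bigl\langle A\otimes A',\bigotimes\nolimits_jQ_j\Bigr\rangle\Bigr|\le\|A\|_\sigma\|A'\|_{\sigma'} .
\]
\end{lemma}

\begin{proof}
Write $\Sigma_\epsilon=S\Delta S^T$ in Williamson form, and put $G:=S(\Delta^2-I/4)^{1/2}S^T$. The matrix geometric mean $\#$ is covariant under congruence, so $G=(\Sigma_\epsilon+i\Omega/2)\,\#\,(\Sigma_\epsilon-i\Omega/2)$. It is also superadditive~\cite[Chapter~4]{Bha}. With $\Sigma_\epsilon=(\frac12+\nu)I+P$ and $P\succeq0$, this gives
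\begin{equation}\label{eq:G}
\Sigma_\epsilon\succeq G\succeq\sqrt{\nu(1+\nu)}\,I+P\succeq\sqrt r\,\bigl((1+\nu)I+P\bigr)\succeq\sqrt r\,C .
\end{equation}
Thus $\mathbf J:=\bigoplus_jv_jC$ and $\mathbf G:=\bigoplus_jG$ satisfy $0\preceq\mathbf J\preceq\mathbf G$.

Let $\chi_\sigma(\xi):=\Tr(\sigma e^{i\xi\cdot\hat{\boldsymbol r}})$. Then
\[
\Tr\bigl(\sigma^{1/2}e^{i\xi\cdot\hat{\boldsymbol r}}\sigma^{1/2}e^{i\xi'\cdot\hat{\boldsymbol r}}\bigr)=\chi_\sigma(\xi)\chi_\sigma(\xi')\,e^{-\xi^T\mathbf G\xi'} .
\]
For one thermal mode this is the characteristic function of its purification, the two-mode squeezed vacuum, with the second mode transposed. Tensor products and Gaussian unitaries give the general case. Put $u(\xi):=p_A(\xi)e^{-|\xi|^2/4}\chi_\sigma(\xi)$ and $t_k:=\int u(\xi)(\mathbf G^{1/2}\xi)^{\otimes k}d\xi$. Define $u'$ and $t_k'$ in the same way from $A'$ and $\sigma'$. Expanding the exponentials,
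\begin{align*}
\|A\|_\sigma^2&=\iint\overline{u(\xi)}\,u(\xi')\,e^{\xi^T\mathbf G\xi'}\,d\xi\,d\xi'=\sum_{k\ge0}\frac{|t_k|^2}{k!},\\
\Bigl\langle A\otimes A',\bigotimes\nolimits_jQ_j\Bigr\rangle&=\iint u(\xi)\,u'(\xi')\,e^{-\xi^T\mathbf J\xi'}\,d\xi\,d\xi'=\sum_{k\ge0}\frac{t_k^T\,(-\mathbf G^{-1/2}\mathbf J\mathbf G^{-1/2})^{\otimes k}\,t_k'}{k!}.
\end{align*}
The first inequality in \eqref{eq:G} and the factor $e^{-|\xi|^2/4}$ justify integrating term by term. Since $\|\mathbf G^{-1/2}\mathbf J\mathbf G^{-1/2}\|\le1$, Cauchy--Schwarz completes the proof.
\end{proof}

\begin{lemma}[Arbitrary correlation]\label{le:crude}
Let $a,b,a',b'$ range over the $n$-mode Fock states with at most $L$ photons. Then
\[
\sum_{a,b,a',b'}\bigl|\bigl\langle\kb ab\otimes\kb{a'}{b'},Q_j\bigr\rangle\bigr|\le w(v_j),\qquad w(v):=\Bigl(\frac{22}{1-v}\Bigr)^{2(n+L)} .
\]
\end{lemma}

\begin{proof}
Put $s:=1/(1-v_j)$. The covariance of $Q_j$ is at least $I/s$. Treat $z=(\bar\alpha,\alpha)$ as $4n$ independent complex variables. The phase-space point is a unitary image of $z$, so the entire function $(2\pi)^{2n}e^{\bar\alpha\cdot\alpha}Q_j$ has modulus at most $s^{2n}e^{s|z|^2}$, whatever the mean. Apply Cauchy's estimate with radii $\sqrt{k_l/(2s)}$. It bounds the Taylor coefficient of $z^k$, multiplied by $\sqrt{k!}$, by $s^{2n}(2es)^{|k|/2}$. By \eqref{eq:jet}, each term of the sum is such a quantity with $|k|\le4L$. There are at most $2^{4(n+L)}$ terms, and $8e<22$.
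\end{proof}

\subsection{The overlap of two random isometries}

Let $e_M\in\R^M$ and $e_N\in\R^N$ be the unit vectors along $\mathbf 1$. Let $U_0$ be a Haar-random isometry from $\R^N$ into $e_M^\perp$, and put
\begin{equation}\label{eq:U}
U:=\sqrt{N/M}\;e_Me_N^T+U_0J,\qquad J:=\bigl(I-\tfrac NMe_Ne_N^T\bigr)^{1/2}.
\end{equation}
Then $U^TU=I$ and $U^T\mathbf 1=\mathbf 1$. Let $U'$ be an independent copy of $U$, and let $v_1\ge\dots\ge v_N$ be the singular values of $V:=U^TU'$.

\begin{lemma}\label{le:overlap}
If $M\ge K(N+L+d)/r$, then
\[
\E\Bigl[1_{\{v_1>\sqrt r\}}\prod_{j:\,v_j>\sqrt r}w(v_j)\Bigr]\le\delta .
\]
\end{lemma}

\begin{proof}
We have $V=\frac NMe_Ne_N^T+JV_0J$, where $V_0$ is an $N\times N$ corner of a Haar matrix in $\mathrm O(M-1)$. Let $u_1\ge\dots\ge u_N$ be the singular values of $V_0$. Since
\[
\begin{pmatrix}I&-V\\-V^T&I\end{pmatrix}\succeq(J\oplus J)\begin{pmatrix}I&-V_0\\-V_0^T&I\end{pmatrix}(J\oplus J),
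\]
the min--max principle gives $1-v_j\ge(1-N/M)(1-u_j)$. Put $t:=\sqrt r/4$. As $N/M\le2t\le\frac12$, the inequality $v_j>\sqrt r$ implies $u_j\ge2t$ and $1-v_j\ge(1-u_j)/2$.

On $\{\|V_0\|<1\}$, the density of $V_0$ is proportional to $\det(I-V_0^TV_0)^a$, where $a=(M-2N-2)/2$~\cite[Chapter~7]{Eat}. This equals $\exp(-a\sum_j\ell(u_j))$ with $\ell(u):=-\log(1-u^2)$. Define
\[
\beta(u):=\int_t^1(|u|-s)_+\,\ell''(s)\,ds,\qquad \mathsf B:=\sum_j\beta(u_j).
\]
Tilt the law of $V_0$ by $e^{a\mathsf B/2}$. The even function $a\ell-a\beta/2$ has second derivative at least $a\ell''/2\ge a$. An even convex function, summed over singular values, is a convex function of the matrix~\cite{Lew}. The tilted law is therefore symmetric and $a$-strongly log-concave. So for unit vectors $x,y$, the variable $x^TV_0y$ is centered and sub-Gaussian with variance proxy $1/a$~\cite{Led}. A union bound over two $\frac14$-nets shows that $\|V_0\|>t$ has tilted probability at most $9^{2N}e^{-at^2/8}\le\frac12$. The tilt equals one on the complementary event, so its normalizing constant satisfies
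\begin{equation}\label{eq:tilt}
\E\,e^{a\mathsf B/2}\le2 .
\end{equation}

Let $u\ge2t$. From $\ell''\ge2$ we get $\beta(u)\ge t^2=r/16$. From $\ell''(s)\ge(1-s)^{-2}$ we get $\beta(u)\ge\log\frac{1-t}{1-u}-1$. Together these give $\log\frac{44}{1-u}\le\beta(u)+6\le100\beta(u)/r$. Since $a\ge800(n+L)/r$, every $j$ with $v_j>\sqrt r$ has $w(v_j)\le e^{a\beta(u_j)/4}$. If such a $j$ exists, then $\mathsf B\ge r/16$, and the product in the lemma is at most $e^{a\mathsf B/4}\le e^{a\mathsf B/2}e^{-ar/64}$. By \eqref{eq:tilt}, the expectation is at most $2e^{-ar/64}\le\delta$.
\end{proof}

\subsection{Putting everything together}

\begin{proof}[Proof of Theorem~\ref{th:risk}]
We first treat $\rho\in\mc B_\nu$. Let $\mathsf E$ be the POVM, and let $f_i$ be the coordinates of its outcome in an orthonormal basis. Define finite Hermitian operators $O_i:=\Pi\,(\int f_i\,d\mathsf E)\,\Pi$. The Kadison--Schwarz inequality gives
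\begin{equation}\label{eq:KS}
\sum_iO_i^2\preceq\Pi\Bigl(\int\|f\|^2\,d\mathsf E\Bigr)\Pi\preceq I .
\end{equation}
Put $\rho_\epsilon:=\rho(\mu,\Sigma_\epsilon)$. By \eqref{eq:P} and $C-I\succeq\nu I$, we can choose $\epsilon>0$, independently of $\rho$, so that $\|\rho_\epsilon^{\otimes N}-\rho^{\otimes N}\|_1\le\delta$. Lemma~\ref{le:cutoff} and the gentle measurement lemma then give
\begin{equation}\label{eq:gentle}
\|\Pi\rho_\epsilon^{\otimes N}\Pi-\rho^{\otimes N}\|_1\le3\delta .
\end{equation}

\emph{The estimator.} Let $Y\in\R^{m\times M}$ hold the heterodyne outcomes. With $U$ as in \eqref{eq:U}, set
\[
g_i(Y):=\E_U\,\bigl\langle O_i,\mc N(YU,\epsilon I)\bigr\rangle .
\]
By \eqref{eq:pair}, each $g_i$ is real and bounded. For fixed $U$, the columns of $YU$ are independent with law $\mc N(\mu,C)$. Hence $\E g_i=\Tr(O_i\rho_\epsilon^{\otimes N})$, and \eqref{eq:gentle} gives $\|\E g-\E f\|\le3\delta$.

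\emph{The second moment.} Expand $g_i^2$ using independent $U,U'$, and condition on both. Write $U^TU'=R\diag(v_j)R'^T$. Pair the $j$th column of $YUR$ with the $j$th column of $YU'R'$. These pairs are independent. After smoothing they have the laws \eqref{eq:Qj}, with $\mu_j=(R^T\mathbf 1)_j\mu$ and $\mu_j'=(R'^T\mathbf 1)_j\mu$. Put $A_i:=\Gamma(R)O_i\Gamma(R)^\dagger$ and $A_i':=\Gamma(R')O_i\Gamma(R')^\dagger$. Covariance of the pairing gives
\[
\E\|g\|^2\le\E_{U,U'}\,\Xi,\qquad\Xi:=\sum_i\Bigl|\Bigl\langle A_i\otimes A_i',\bigotimes\nolimits_{j=1}^NQ_j\Bigr\rangle\Bigr| .
\]

Suppose that $v_1\le\sqrt r$. Apply Lemma~\ref{le:contract}, in which $\sigma=\Gamma(R)\rho_\epsilon^{\otimes N}\Gamma(R)^\dagger$ and $\sigma'=\Gamma(R')\rho_\epsilon^{\otimes N}\Gamma(R')^\dagger$. With \eqref{eq:amgm}, \eqref{eq:KS} and \eqref{eq:gentle}, it yields
\[
\Xi\le\sum_i\Tr(\rho_\epsilon^{\otimes N}O_i^2)\le\E\|f\|^2+3\delta .
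\]

Otherwise call a copy $j$ \emph{bad} if $v_j>\sqrt r$. Expand $A_i=\sum_{a,b}\kb ab\otimes A_{i,ab}$ in the Fock basis of the bad copies, and do the same for $A_i'$. Since $\Pi$ commutes with the rotations, only states with at most $L$ photons in each bad copy occur. We have $A_{i,ab}^\dagger A_{i,ab}\preceq\langle b|A_i^2|b\rangle$ and $A_{i,ab}A_{i,ab}^\dagger\preceq\langle a|A_i^2|a\rangle$. So \eqref{eq:amgm} and \eqref{eq:KS} give $\sum_i\|A_{i,ab}\|_\sigma^2\le1$ for every state $\sigma$ of the remaining copies, and likewise for $A_i'$. Apply Lemma~\ref{le:contract} to the remaining copies, Cauchy--Schwarz to the sum over $i$, and Lemma~\ref{le:crude} to each bad copy. The result is $\Xi\le\prod_{j\text{ bad}}w(v_j)$.

Lemma~\ref{le:overlap} now gives $\E\|g\|^2\le\E\|f\|^2+4\delta$. In particular, $g$ lies in the Hilbert space almost surely. Expanding the square, $\E\|g-\psi\|^2\le\E\|f-\psi\|^2+10\delta$ whenever $\|\psi\|\le1$. Projecting $g$ onto the unit ball preserves this bound.

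\emph{General states.} For $\rho\in\mc G_\nu$, spend $Kd/\nu$ outcomes on the pilot estimate of Lemma~\ref{le:energy}. Pull the POVM back through $\Phi^{\otimes N}$, and pass the remaining outcomes through the classical map. Then apply the bounded case with $2n$ modes and parameter $\nu/2$. The output always lies in the unit ball, so failure of the pilot adds at most $4\delta$ to the risk.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tasks}]
(a) Encode the answers as orthonormal vectors. The quantum mean squared error is at most $2p$. Rounding $g$ to the nearest answer fails only if its squared error is at least $\frac12$. Apply Theorem~\ref{th:risk} with $\delta/2$, and then Markov's inequality.

(b) Repeat the measurement $O(1)$ times, and keep an estimate that lies within $2\varepsilon$ of more than half of all the estimates. This gives error $3\varepsilon$ except with probability $1/400$. Let $\phi$ be a feature map with $\langle\phi(z),\phi(z')\rangle=e^{-\dist(z,z')/s}$, where $s=1200\varepsilon$. The image of the estimate has mean squared distance at most $0.01$ from $\phi(\psi(\rho))$. By Theorem~\ref{th:risk} with $\delta=0.01$, the vector $g$ is at distance less than $\frac14$ from $\phi(\psi(\rho))$ with probability at least $\frac23$. Output a point $z$ of a countable dense set with $\|\phi(z)-g\|<\frac14$. Then $\|\phi(z)-\phi(\psi(\rho))\|<\frac12$, which forces $\dist(z,\psi(\rho))\le s$.
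\end{proof}

\section{Rebuilding Gaussian states from heterodyne data}

This section proves Theorem~\ref{th:rebuild}. The argument is classical until the final use of \eqref{eq:P}.

\subsection{A zero-free region for backward heat flow}

For $\alpha>0$, let $\mc T_\alpha$ be the set of complex symmetric $m\times m$ matrices $Z$ with $\re Z\succ\alpha I$. On this set, $\|Z^{-1}\|\le1/\alpha$ and $0\preceq\re Z^{-1}\preceq I/\alpha$.

\begin{lemma}\label{le:zero}
Let $k>0$ and $b\ge0$. Let $\varphi$ be holomorphic on $\mc T_\alpha$ and real at real points. Suppose that $\nabla\varphi$ is bounded and $\re\nabla\varphi\preceq bI$. Define
\[
h_t(Z):=\E\exp\bigl(k\,\varphi(Z+iB_t/\sqrt k)\bigr),\qquad g_t:=\frac{\nabla h_t}{k\,h_t}.
\]
Then $h_t$ has no zeros on $\mc T_{\alpha+bt}$ and is positive at the real points of this set. There $g_t$ takes values in the closed convex hull $\mc K$ of the range of $\nabla\varphi$. Moreover, for $Z_0\in\mc T_{\alpha+bt}$, the solution of
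\begin{equation}\label{eq:sde}
dZ_s=i\,dB_s/\sqrt k-g_{t-s}(Z_s)\,ds,\qquad0\le s\le t,
\end{equation}
satisfies $Z_s\in\mc T_{\alpha+b(t-s)}$, and $g_{t-s}(Z_s)$ is a bounded martingale.
\end{lemma}

\begin{proof}
The function $\varphi$ grows at most linearly, so $h_t$ is holomorphic on $\mc T_\alpha$ and
\begin{equation}\label{eq:heat}
\partial_th_t+\frac1{2k}\Delta h_t=0 .
\end{equation}
Wherever $h_t\ne0$, it follows that $\partial_tg_t=-\frac1{2k}\Delta g_t-(g_t\cdot\nabla)g_t$. By It\^o's formula, $g_{t-s}(Z_s)$ is a local martingale along \eqref{eq:sde} as long as the process avoids the zeros.

Fix $\gamma>0$. Suppose that, for some $t$ and some $\alpha'\ge\alpha$, the function $h_t$ has no zeros on $\mc T_{\alpha'}$ and $g_t\in\mc K$ there. For $Z\in\mc T_{\alpha'}$ put $W:=h_t(Z+iB_s/\sqrt k)/h_t(Z)$. The set $\mc T_{\alpha'}$ is invariant under imaginary shifts. Integrating $g_t$ along a segment therefore gives $|W-1|\le e^{c\|B_s\|_{\mathrm F}}-1$, where $c$ depends only on $k$ and $\mc K$. The semigroup property gives
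\[
h_{t+s}(Z)=h_t(Z)\,\E W,\qquad g_{t+s}(Z)=\frac{\E\bigl[W\,g_t(Z+iB_s/\sqrt k)\bigr]}{\E W}.
\]
As $s\to0$, $\E|W-1|$ tends to zero uniformly. So there is $s_0>0$, independent of $t$, $\alpha'$ and $Z$, such that for $s\le s_0$ the function $h_{t+s}$ has no zeros on $\mc T_{\alpha'}$, and $g_{t+s}$ is within $\gamma$ of $\mc K$ there.

Now run \eqref{eq:sde}, with $t+s$ in place of $t$, for time $s$ from a point of $\mc T_{\alpha'+(b+\gamma)s}$. The noise is imaginary and $\re g\preceq(b+\gamma)I$, so the process stays in $\mc T_{\alpha'}$. The local martingale is then bounded, and $g_{t+s}(Z_0)=\E g_t(Z_s)\in\mc K$. This restores the hypothesis, with $t+s$ and $\alpha'+(b+\gamma)s$ in place of $t$ and $\alpha'$.

Iterate from $t=0$ and then let $\gamma\to0$. This shows that $h_t\ne0$ and $g_t\in\mc K$ on $\mc T_{\alpha+bt}$. The claims about \eqref{eq:sde} follow from $\re g\preceq bI$. At a real point, $h_t$ is real by the symmetry $B\to-B$. It is positive at time zero and does not vanish up to time $t$, so it is positive.
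\end{proof}

In the next two lemmas, $0<\eta\le\frac1{10}$ and $\epsilon:=\eta^3/10$. A \emph{reading of $A\in\mathrm{Sym}_m$ of size $M$} is a random matrix distributed as $A+\sqrt{2/M}\,B_1$. Adding noise turns it into a reading of any smaller size. All errors are measured in total variation.

\subsection{From samples to a reading}

\begin{lemma}\label{le:toreading}
Let $M\ge K\eta^{-7}d$. There is a randomized map that turns $M$ samples of $\mc N(0,A)$ into a reading of $A^{-1}$ of size $(1-3\eta)M$, with error $O(\delta)$, for every $A$ with $\|A-I\|\le\epsilon$.
\end{lemma}

\begin{proof}
Put $k:=(M-m-1)/2$, $\alpha:=1-\eta$ and $\theta:=\alpha^2$. Apply Lemma~\ref{le:zero} to $\varphi=\log\det$, for which $g_0(Z)=Z^{-1}$ and $b=1/\alpha$. Let $\mc D_t$ be the set of real points of $\mc T_{\alpha+t/\alpha}$. For $t\le\theta$ we have $1+t-\alpha-t/\alpha\ge\eta^2$. So $\mc D_t$ contains the open ball of radius $\eta^2$ around $(1+t)I$.

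If $y_1,\dots,y_M$ are the samples, the Wishart matrix $R_0:=\frac1{2k}\sum_jy_jy_j^T$ has density proportional to $(\det R)^ke^{-k\Tr A^{-1}R}$. Starting from it, run
\[
dR_t=g_t(R_t)\,dt+dB_t/\sqrt k,\qquad0\le t\le\theta .
\]
Abort if $R_t\notin\mc D_t$ at some time. Otherwise output $(R_\theta-R_0)/\theta$. This procedure does not use $A$.

\emph{A bound on the drift.} Start \eqref{eq:sde} at a real point $Z_0\in\mc D_t$, and put $e_*:=\E\|Z_t^{-1}-I\|$. By the martingale property, $\E\|g_{t-s}(Z_s)-I\|\le e_*$ for all $s\le t$. We also have $\|Z_t^{-1}-I\|\le\|Z_t-I\|/\alpha$ and
\[
Z_t-I=Z_0-(1+t)I+iB_t/\sqrt k-\int_0^t\bigl(g_{t-s}(Z_s)-I\bigr)ds .
\]
Since $\E\|B_t\|\le\epsilon\sqrt k$, we get $\alpha e_*\le\|Z_0-(1+t)I\|+\epsilon+te_*$. Therefore
\begin{equation}\label{eq:drift}
\|g_t(Z_0)-I\|\le\frac{\|Z_0-(1+t)I\|+\epsilon}{\alpha-t}.
\end{equation}

\emph{The procedure rarely aborts.} Except with probability $2\delta$, we have $\|R_0-I\|\le2\epsilon$ and $\sup_t\|B_t\|\le\epsilon\sqrt k$. Put $x_t:=\|R_t-(1+t)I\|+\epsilon$. Up to the abort time, \eqref{eq:drift} then gives $x_t\le4\epsilon+\int_0^tx_s\,ds/(\alpha-s)$. By Gronwall's inequality,
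\[
x_t\le\frac{4\epsilon\alpha}{\alpha-t}\le\frac{4\epsilon}{\eta}<\frac{\eta^2}2 .
\]
Let $\mc O$ be the ball of radius $\eta^2/2$ around $(1+\theta)I$. Let $\mc S$ be the event that there is no abort and $R_\theta\in\mc O$. We have shown that $\Pr(\mc S)\ge1-2\delta$.

\emph{The law of the output.} Put $\omega_t:=R_t-R_0$. By \eqref{eq:heat} and Girsanov's theorem, the law of $\omega$ given $R_0$ has density $h_\theta(R_\theta)/h_0(R_0)$ on $\mc S$, relative to the law of $B/\sqrt k$. The denominator cancels the determinant in the Wishart density. What remains is
\[
h_\theta(R_\theta)\,e^{-k\Tr A^{-1}R_0}=\bigl[h_\theta(R_\theta)\,e^{-k\Tr A^{-1}R_\theta}\bigr]\;e^{k\Tr A^{-1}\omega_\theta}.
\]
Change variables from $(R_0,\omega)$ to $(R_\theta,\omega)$. The last factor gives $\omega$ the drift $A^{-1}$. So on $\mc S$ the pair $(R_\theta,\omega)$ is distributed as a product measure $\pi\otimes\mathsf P$, restricted to paths that do not abort. Here $\pi$ is a finite positive measure on $\mc O$, and $\mathsf P$ is the law of $\omega_t=tA^{-1}+B_t/\sqrt k$.

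Fix $R_\theta\in\mc O$ and draw $\omega$ from $\mathsf P$. Since $\|A^{-1}-I\|\le2\epsilon$, with probability at least $1-\delta$ the path $R_t=R_\theta-\omega_\theta+\omega_t$ stays within $\eta^2/2+4\epsilon<\eta^2$ of $(1+t)I$. Such a path does not abort, so $(1-\delta)\pi(\mc O)\le\Pr(\mc S)\le1$. Thus $\Pr(\omega\in\cdot\,,\mc S)\le\mathsf P/(1-\delta)$, and \eqref{eq:tv} applies. Under $\mathsf P$, the output $\omega_\theta/\theta$ is a reading of $A^{-1}$ of size $2k\theta\ge(1-3\eta)M$.
\end{proof}

\subsection{From a reading to samples}

\begin{lemma}\label{le:tosamples}
Let $N\ge K\eta^{-7}d$. There is a randomized map that turns a reading of $A$ of size $N/(1-\eta)$ into $N$ samples of $\mc N(0,A)$, with error $O(\delta)$, for every $A$ with $\|A-I\|\le\epsilon$.
\end{lemma}

\begin{proof}
Put $k:=N/2$ and $\theta:=1-\eta$. We may take the reading to be $Y_\theta$, where $Y_t:=A+B_t/\sqrt k$. For $X\in\R^{m\times N}$ put $S:=XX^T/N$. The density of $\mc N(0,Z)^{\otimes N}$ at $X$ is
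\[
p_Z(X)=(2\pi)^{-mN/2}e^{k\varphi(Z)},\qquad\varphi(Z):=-\log\det Z-\Tr Z^{-1}S .
\]
Define the signed kernel $T_t(Y,X):=\E\,p_{Y+iB_t/\sqrt k}(X)$.

\emph{Positivity.} Put $\alpha:=1-\eta/4$ and $s:=1+3\epsilon$, and suppose that $\|S\|\le s$. For $Z\in\mc T_\alpha$, write $Z^{-1}=U+iV$ with $U,V$ real. The gradient $\nabla\varphi=-Z^{-1}+Z^{-1}SZ^{-1}$ is bounded, and
\[
\re\nabla\varphi=-U+USU-VSV\preceq sU^2-U\preceq bI,\qquad b:=\frac{s-\alpha}{\alpha^2}.
\]
Since $\theta/\alpha^2\le1-\eta/2$, we have $\alpha+b\theta\le1-\eta^2/8+3\epsilon<1-2\epsilon$. Lemma~\ref{le:zero} gives
\begin{equation}\label{eq:pos}
T_t(Y,X)>0\qquad\text{if }t\le\theta,\quad\|Y-I\|\le2\epsilon,\quad\|S\|\le1+3\epsilon .
\end{equation}

\emph{The map.} Choose a smooth function $\chi(X)\in[0,1]$ that equals one for $\|S\|\le1+2\epsilon$ and zero for $\|S\|\ge1+3\epsilon$. These two sets of matrices $X$ are at Frobenius distance at least one, and $m\le N$. By mollification, we may take the second derivatives of $\chi$ to be at most $N^{O(1)}$. Define
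\[
z_t(Y):=\int\chi(X)\,T_t(Y,X)\,dX,\qquad l_t(Y):=\int_{1+2\epsilon\le\|S\|\le1+3\epsilon}T_t(Y,X)\,dX .
\]
If $\|Y_\theta-I\|\le2\epsilon$, output $X$ with density $\chi(X)T_\theta(Y_\theta,X)/z_\theta(Y_\theta)$. Otherwise abort.

\emph{The normalization.} Gaussian densities satisfy $\nabla_Zp_Z=\frac12\sum_j\nabla^2_{x_j}p_Z$, where the $x_j$ are the columns of $X$. The same identity holds for $T_t$. Integrate by parts twice and use \eqref{eq:pos}. For $t\le\theta$ and $\|Y-I\|\le2\epsilon$ this gives
\begin{equation}\label{eq:gradz}
\|\nabla z_t(Y)\|_{\mathrm F}\le N^{O(1)}\,l_t(Y).
\end{equation}
Let $\tau$ be the first time at which $\|B_t\|=\epsilon\sqrt k$, so that $\Pr(\tau\le\theta)\le\delta$. By \eqref{eq:heat} and \eqref{eq:pos}, the processes $T_t(Y_t,X)$ with $\|S\|\le s$, $z_t(Y_t)$ and $l_t(Y_t)$ are bounded nonnegative martingales up to time $\min\{\tau,\theta\}$.

At time zero, Gaussian concentration gives $l_0(A)\le\beta$ and $z_0(A)\ge1-\beta$, where $\beta=2e^{-\Omega(\epsilon^2N)}$. By the maximal inequality, $l_t(Y_t)$ reaches $\sqrt\beta$ with probability at most $\sqrt\beta$. Stop at that time as well. By \eqref{eq:gradz} and It\^o's isometry, the stopped process $z_t(Y_t)$ has variance at most $N^{O(1)}\beta$. The assumption on $N$ gives $\eta^6N\ge\max\{Kd,K^{6/7}N^{1/7}\}$, so $N^{O(1)}\beta\le\delta^3$. By Chebyshev's inequality, the event
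\[
\mc S:=\{\tau>\theta,\ z_\theta(Y_\theta)\ge1-2\delta\}
\]
has probability at least $1-3\delta$.

\emph{The law of the output.} On $\mc S$, the output has density at most
\[
\frac{\chi(X)\,\E\bigl[T_\theta(Y_\theta,X)\,1_{\{\tau>\theta\}}\bigr]}{1-2\delta}\le\frac{p_A(X)}{1-2\delta},
\]
by optional stopping and positivity. Now apply \eqref{eq:tv}.
\end{proof}

\subsection{Putting everything together}

\begin{proposition}[Removing known noise]\label{prop:denoise}
Let $t>0$ and $\kappa,\eta\in(0,1)$. There is a randomized map that turns $\kappa^{-2}((1+\eta)N+K\eta^{-7}d)$ samples of $\mc N(0,C)$ into $N$ samples of $\mc N(0,C-tI)$, with error $O(\delta)$, for every $C$ with $C-tI\succeq\kappa C$.
\end{proposition}

\begin{proof}
It suffices to treat $\eta\le\frac1{10}$ and to obtain $1+K\eta$ in place of $1+\eta$. We may assume $N\ge K\eta^{-7}d$, by producing extra samples and discarding them.

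Spend $K\kappa^{-2}\eta^{-6}d$ samples on a pilot estimate with $\zeta=\kappa\epsilon/4$, and condition on \eqref{eq:pilot}. Multiplying the other samples by $\tilde C^{-1/2}$ gives samples of $\mc N(0,I+H)$ with $\|H\|\le\zeta$. Put $\Lambda:=1/(\kappa-\zeta)$. Then $1\le\Lambda\le(1+\eta)/\kappa$ and $\|\Lambda H\|\le\epsilon/2$. Perform the following steps.
\begin{enumerate}
\item Use Lemma~\ref{le:toreading} to obtain a reading of $(I+H)^{-1}$.
\item Use Lemma~\ref{le:tosamples} to obtain samples of $\mc N(0,(I+H)^{-1})$.
\item Use Lemma~\ref{le:toreading} to obtain a reading $Y$ of $I+H$.
\item Replace $Y$ by $I+\Lambda(Y-I)$, which is a reading of $I+\Lambda H$.
\item Use Lemma~\ref{le:tosamples} to obtain samples of $\mc N(0,I+\Lambda H)$.
\end{enumerate}
Step 4 divides the size by $\Lambda^2$, and each other step loses a factor $1+O(\eta)$. Thus $(1+K\eta)N/\kappa^2$ inputs yield $N$ outputs, and every intermediate size is at least $N$.

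Finally, $tI\preceq(1-\kappa)C\preceq(1-\kappa+\zeta)\tilde C$. So the known matrix $P:=\tilde C-tI-\tilde C/\Lambda$ is positive semidefinite. Send each output $x$ to $(\tilde C/\Lambda)^{1/2}x$ plus independent noise of law $\mc N(0,P)$. The resulting covariance is $\tilde C/\Lambda+(C-\tilde C)+P=C-tI$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rebuild}]
An orthogonal transformation of the $M$ outcomes gives their mean $\bar y\sim\mc N(\mu,C/M)$ and, independently, $M-1$ samples of $\mc N(0,C)$. Split these samples into two groups. Apply Proposition~\ref{prop:denoise} to the first group, with $t=1$ and $\kappa=r$, to obtain $N-1$ samples of $\mc N(0,C-I)$.

For the second group put $t:=M/(M-N)$. Since $N\le r^2M$ and $I\preceq(1-r)C$, we have $tI\preceq C/(1+r)$. Hence $C-tI\succeq(r/2)C$. By Proposition~\ref{prop:denoise}, $Kd/r^2$ samples yield one sample $z\sim\mc N(0,C-tI)$. Then
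\[
\sqrt N\,\bar y+z/\sqrt t\ \sim\ \mc N\bigl(\sqrt N\mu,\;C-I\bigr).
\]
Take this vector as the first column of a matrix, and the $N-1$ centered samples as the other columns. Multiply on the right by an orthogonal matrix whose first row is $\mathbf 1^T/\sqrt N$. Up to error $O(\delta)$, the columns are now independent with law $\mc N(\mu,C-I)$. The trace-distance bound follows from \eqref{eq:P}.
\end{proof}

\section{Matching lower bounds}

Let $\tau_u$ be the one-mode thermal state with mean photon number $u$. For parts (a) and (b) of Theorem~\ref{th:lower} it suffices to take $n=1$. Any further modes can be fixed to $\tau_\nu$ and discarded at the output.

\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
Compare $\tau_\nu$ with $\tau_{\nu+\Delta}$, where $\Delta:=40\sqrt{\nu(1+\nu)/N}\le\nu$. In both states the photon number has variance at most $4\nu(1+\nu)$. By Chebyshev's inequality, the mean of $N$ photon counts distinguishes them with error at most $0.01$. The heterodyne laws have relative entropy $x-\log(1+x)\le x^2/2=800r/N$, where $x=\Delta/(1+\nu)$. By Pinsker's inequality, error $1/3$ requires $\Omega(N/r)$ outcomes.
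\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Pass to a subsequence on which $M/N\to\gamma<\infty$, and fix $u>\nu$. Implied constants may depend on $u$ and $\gamma$. For $z\in\mathbb C$ with $|z|\le1$, let $\rho_z$ be the centered Gaussian state with $\langle\hat a^\dagger\hat a\rangle=u$ and $\langle\hat a^2\rangle=z/\sqrt N$. It lies in $\mc G_\nu$ for large $N$, and $\rho_0=\tau_u$.

\emph{The input.} At $z=0$, the derivative $\partial_z$ multiplies the $P$ function by $\bar\alpha^2/(2u^2\sqrt N)$. Since $\tau_u\hat a^\dagger=\frac u{1+u}\hat a^\dagger\tau_u$, we obtain
\[
\partial_z\rho_z^{\otimes M}\big|_{z=0}=\mathsf L\,\rho_0^{\otimes M},\qquad
\mathsf L:=\frac{\sum_{j=1}^M\hat a_j^{\dagger2}}{2(1+u)^2\sqrt N},\qquad
\Tr(\rho_0^{\otimes M}\mathsf L^\dagger\mathsf L)=\frac{M}{2(1+u)^2N}.
\]
The second derivatives of the product $P$ function in $\re z$ and $\im z$ have $L^1$ norm $O(M/N)$. So the first-order Taylor expansion of $\rho_z^{\otimes M}$ has remainder $O(|z|^2)$ in trace norm, uniformly in $N$.

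\emph{The output.} Write $\hat b:=N^{-1/2}\sum_{j=1}^N\hat a_j^2=\hat b_1+i\hat b_2$, with $\hat b_1,\hat b_2$ self-adjoint. Each is a normalized sum of independent observables, and has fourth moment $O(1)$ in $\rho_z^{\otimes N}$. Fix $R>1$. Let $X$ be obtained from $\hat b$ by clipping $\hat b_1$ and $\hat b_2$ to $[-R,R]$. The fourth-moment bound and $\Tr(\rho_0^{\otimes N}\hat b^\dagger\hat b)=2u^2$ give
\[
\Tr(\rho_z^{\otimes N}X)=z+O(R^{-3}),\qquad\Tr(\rho_0^{\otimes N}X^\dagger X)=2u^2+O(R^{-1}).
\]

\emph{The channel.} Let the channel $\Phi$ measure with the POVM $\mathsf E$ and prepare $\sigma_w$ on outcome $w$. Put $Y:=\Phi^\dagger(X)=\int\Tr(\sigma_wX)\,\mathsf E(dw)$. Then
\begin{equation}\label{eq:order}
YY^\dagger\preceq\int|\Tr\sigma_wX|^2\,\mathsf E(dw)\preceq\Phi^\dagger(X^\dagger X).
\end{equation}
The order of the factors is reversed between the two ends of \eqref{eq:order}. This is where the measure-and-prepare form is used.

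By assumption, $\Tr(\rho_z^{\otimes M}Y)=z+O(R^{-3})+o(1)$. Divide by $z$ and average over the circle $|z|=R^{-2}$. As $\|Y\|\le2R$, the Taylor expansion gives $\Tr(\rho_0^{\otimes M}Y\mathsf L)=1+O(R^{-1})+o(1)$. Cauchy--Schwarz and \eqref{eq:order} now yield
\[
1-O(R^{-1})-o(1)\le\Tr(\rho_0^{\otimes M}YY^\dagger)\,\Tr(\rho_0^{\otimes M}\mathsf L^\dagger\mathsf L)\le\bigl(2u^2+O(R^{-1})+o(1)\bigr)\frac{M}{2(1+u)^2N}.
\]
Let $N\to\infty$, then $R\to\infty$, and then $u\downarrow\nu$. We obtain $\gamma r^2\ge1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
We may take $n$ even. Let $P$ be a uniformly random real projector of rank $n/2$ on the position quadratures. Take $\mu=0$ and $\Sigma=(\frac12+\nu)I+(P\oplus0)$. Put $c(s):=(1+s)/(1+2s)$, and define
\[
c_1:=c(\tfrac12+\nu)\ >\ c_0:=c(1+\nu)\ >\ \tfrac12 .
\]
The task is to output a unit vector $x\in\R^n$ with $x^TPx\ge(c_0+c_1)/2$.

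Measuring the positions on one copy gives a sample of $\mc N(0,(\frac12+\nu)I+P)$. After normalization it satisfies $x^TPx\to c_1$ in probability.

Now take $M\le\gamma n$ heterodyne outcomes, with $\gamma$ small. Their momenta are independent of $P$ and of their positions. The positions form a matrix $Y$ whose columns have law $\mc N(0,(1+\nu)I+P)$. Let $\mc E$ be its column span. Apply the Gaussian singular value bounds to $PY$ and $(I-P)Y$. With probability $1-o(1)$, every unit vector $v\in\mc E$ has $v^TPv\le c_0+O(\sqrt\gamma)$.

Write the learner's output as $x=x_\parallel+x_\perp$, with $x_\parallel\in\mc E$ and $x_\perp\perp\mc E$. Given $Y$ and $x$, the law of $P$ is invariant under rotations that fix $\mc E$ pointwise. In computing the law of $x^TPx$, we may therefore give $x_\perp$ an independent uniform direction in $\mc E^\perp$. Then, in probability, $x_\parallel^TPx_\perp=o(1)$ and $x_\perp^TPx_\perp\le(\frac12+O(\gamma))|x_\perp|^2+o(1)$. Hence $x^TPx\le c_0+O(\sqrt\gamma)+o(1)$ with probability $1-o(1)$. For a small enough $\gamma=\gamma_\nu$, this lies below the threshold.
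\end{proof}

\end{document}
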